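# Lazy Monte Carlo: Optimally Competitive Confidence Bounds on Guessing Curves for Probabilistic Password Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A defender who knows the attacker's password model wants to know how many guesses each password survives, and what share of a dataset falls within $B$ guesses. Confident Monte Carlo [1] answers both questions with high confidence. However, its two-sided bounds carry an additive error inversely proportional to the password's probability, and tightening them can cost more than running the attack.**

**We give an algorithm that locates the entire guessing curve to within a factor $1+\epsilon$ in the budget, except with probability $\delta$. It queries the model's next-symbol probabilities. On every model and every dataset with $m$ distinct passwords, its expected number of queries beyond those that score the dataset is $O(1+\rho\cdot\mathrm{OPT})$. Here $\rho=\ln(m/\delta)/(\epsilon\ln(1/\delta))$, and OPT is the cost of the best algorithm of accuracy $\epsilon/10$ tailored to that very model and dataset. We prove that the order of $\rho$ is optimal. For a power law with exponent $\alpha>1$, bounding a guessing number $B$ takes $\Theta(B^{1-1/\alpha})$ queries. Confident Monte Carlo needs $\Omega(B^{2(\alpha-1)})$ samples, and every method based on independent samples needs $\Omega(B^{\alpha-1})$.**

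***Index Terms*—Guessing Curves, Monte Carlo Estimation, Instance Optimality**

## 1. Introduction

A probabilistic password model $M$ defines an attack: try passwords in decreasing order of their probability $p(\cdot)$. The position $G(y)$ of a password $y$ in this order is its guessing number. The fraction $\lambda_{M,B,D}$ of a dataset $D$ with $G(y)\le B$, as a function of $B$, is the guessing curve. Strength meters rely on the first quantity and policy decisions on the second.

Dell'Amico and Filippone [2] estimate $G(y)$ from $k$ samples of $M$. Liu, Blocki and Bai [1] supplied rigorous confidence bounds. Their Theorem 1 bounds the error on each side by $\xi/p(y)$, except with probability $e^{-2k\xi^2}$. Their Theorems 4 and 6 turn such bounds, taken on a mesh of probabilities, into bounds on the curve.

The error $\xi/p(y)$ can be far larger than $G(y)$. Some of this uncertainty is unavoidable, since a small unseen probability mass can hide many guesses [1, §3.1.3]. We ask how much work tight bounds really require on a given model, and whether one algorithm comes close to that amount on all models.

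### 1.1. Contributions

First, we introduce Lazy Monte Carlo, which returns intervals of ratio $1+\epsilon$ for all guessing numbers in $D$. It needs no mesh and no preset sample size. Its cost is controlled by an explicit quantity $\Phi$ of the model and the dataset (Theorem 1).

Second, we show that $\Phi$ also bounds the cost of every correct algorithm from below, on each individual model (Theorem 2). This includes algorithms that have the model hard-coded and only need to check it.

Third, we deduce our main result: the whole curve can be bounded within a factor $O(\rho)$ of the optimal cost on every instance (Theorem 3). The constant does not depend on the password lengths, the alphabet or the budget. The factor $\rho$ is unavoidable (Theorem 5).

Finally, for a single password we extend the result to length limits, composition policies and other known local constraints (Theorem 7).

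Our access assumption is stronger than that of [1], which only samples and scores complete passwords. Autoregressive neural models and Markov models perform both operations by computing next-symbol probabilities, so for them nothing new is required. Section 3 shows that independent samples alone cannot achieve our bounds.

### 1.2. Related Work

**Password Strength Estimation.** The closest work is [1], and our scores are those of [2]. Stanek [3] improves the estimator experimentally by merging repeated sample probabilities. Markov and product models admit rank approximations that exploit their explicit structure [4], [5]. Those methods do not apply to general neural models, and our lower bounds do not cover algorithms that read the model's parameters.

**Sampling in Trees.** Counting by random descent goes back to Knuth [7]. We borrow the following devices:

- the stopping rule of Dagum et al. [6];
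- the propagation of sample counts down a prefix tree [8];
- prefix caching [9];
- Levin's interleaving of runs [15];
- in Section 5.4, sampling along nested bounds, as in [12].

Boyd et al. [10] combine beam search with sampling. Price et al. [11] use our oracle and prove worst-case bounds for estimating total variation distance.

**Instance Optimality.** Narayanan et al. [13] study sampling from an array. Their Claim 1.8 observes that verifying a guessed input takes $1/\epsilon$ probes while estimation takes $1/\epsilon^2$, and they therefore adopt a weaker notion of optimality. We keep the unrestricted benchmark and determine the best ratio. Theorem 5 combines their observation with an $m\log m$ bound of the kind known from noisy computation [14]. To our knowledge, the per-model lower bound and the competitive analysis are new.

## 2. Background

**Probabilistic Password Model.** Let $\Sigma$ be a finite alphabet of size $\sigma\ge2$. A model assigns to each $u\in\Sigma^*$ a distribution $M(\cdot\mid u)$ on $\Sigma\cup\{\bot\}$, where $\bot$ ends the password. Generation must end almost surely. Let $w(u)$ be the probability that the generated password begins with $u$, so that $p(x)=w(x)M(\bot\mid x)$.

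A *query* at any $u$ returns $M(\cdot\mid u)$. Every string counts as a prefix of itself. An *antichain* is a set of strings none of which is a prefix of another.

**Guessing Numbers and Curves.** Write $x\preceq y$ if $p(x)>p(y)$, or if $p(x)=p(y)$ and $x\le_{\rm lex}y$. Put $G(y)=|\{x:x\preceq y\}|$ if $p(y)>0$, and $G(y)=\infty$ otherwise. For a user distribution $\mathcal P$, put $\lambda_{M,B}=\Pr_{y\leftarrow\mathcal P}[G(y)\le B]$.

The dataset $D$ has $m\ge1$ distinct passwords. Those of positive probability form the set $Y$.

**Algorithms and Cost.** Prefixes of passwords in $D$ are *free*, since the method of [1] also queries them in order to score $D$. The *cost* of a run is the number of other queries.

An *$(\epsilon,\delta)$-algorithm* stops almost surely on every $(M,D)$ and, with probability at least $1-\delta$, outputs numbers satisfying
$$L_y\le G(y)\le U_y\le(1+\epsilon)L_y\qquad\text{for all }y\in Y.\tag{1}$$
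Let $\mathrm{OPT}_{\epsilon,\delta}(M,D)$ be the infimum of the expected cost on $(M,D)$ over all such algorithms. The competing algorithm may be chosen with knowledge of $(M,D)$, but it must be correct on all inputs.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/100$. Arithmetic is exact.

## 3. Limitations of Sampling-Based Confidence Bounds

Put $\mu_y=p(y)G(y)\le1$. The error term of [1, Theorem 1] falls below $\epsilon G(y)$ only when $k\ge\ln(1/\delta)/(2\epsilon^2\mu_y^2)$. The stopping rule of [6] reduces the sample size to $O(\ln(1/\delta)/(\epsilon^2\mu_y))$. The following variant of the argument in [1, §3.1.3] shows that the remaining factor $1/\mu_y$ can be necessary.

**The Model.** For $\alpha>1$, call $M$ an *$\alpha$-power law* if:

- its $i$th guess has probability $\Theta(i^{-\alpha})$ and length $O(\log(i+1))$;
- $|\{u:w(u)\ge s\}|=\Theta(s^{-1/\alpha})$ for $0<s\le1$.

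One example stops with probability $\tau\in(0,1)$ at each step and otherwise types a uniform letter. It has $\alpha=\log_\sigma(\sigma/(1-\tau))$.

**Actual Guessing Number.** Let $G(y)=B$ be large, so that $\mu_y=\Theta(B^{1-\alpha})$.

**Analysis.** Move the mass of the guesses ranked in $[B/3,B)$ onto many extremely rare passwords. This preserves $p(y)$ and lowers $G(y)$ below $B/2$. It changes the law of the pair $(x,p(x))$ by only $O(B^{1-\alpha})$ in total variation. A method that sees only $p(y)$ and independent such pairs therefore needs $\Omega(B^{\alpha-1})$ of them.

## 4. Theoretical Bounds on Guessing Number

### 4.1. The General Framework

View a sample $x\leftarrow M$ as a *walk* down the prefix tree. It visits $u$ with probability $\pi(u)=w(u)$. Write $\pi(A)=\sum_{u\in A}\pi(u)$. For $y\in Y$, define a scale and a score by
$$H_y=\frac1{p(y)},\qquad s_y=\frac{p(y)}{p(x)}\mathbf 1[x\preceq y].$$
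Call $u$ *$y$-live* if $w(u)>p(y)$, or if $w(u)=p(y)$ and $u\le_{\rm lex}y$. Theorems 1 and 2 use only the following properties.

**Lemma 1.**

- **(W1)** *We have $s_y\in[0,1]$ and $\mathbb E[s_y]=\mu_y=G(y)/H_y$. The free queries determine $H_y$.*
- **(W2)** *Finitely many prefixes are $y$-live, and a walk that visits any other prefix has $s_y=0$. Once all prefixes of $u$ are queried, we can advance a walk from $u$, compute its scores if it ends there, and recognize the $y$-live children of $u$.*
- **(W3)** *Suppose an $(\epsilon/10,\delta)$-algorithm has expected cost $T$ on $(M,D)$. Then there is a random set $\mathcal Q$ of non-free prefixes with $\mathbb E|\mathcal Q|\le2T$ and the following property. For every $y\in Y$ and every antichain $A$ of non-free $y$-live prefixes with $\pi(A)>\epsilon\mu_y/5$, we have $\Pr[\mathcal Q\cap A=\emptyset]\le2\delta$.*

The proof is in Appendix A.1.

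An algorithm may leave a small mass unexplored, and the best part to leave may be arbitrarily expensive to explore. Our complexity measure allows for this. A *cut* $X=(X_y)_{y\in Y}$ consists of antichains $X_y$ of non-free $y$-live prefixes with $\pi(X_y)\le\epsilon\mu_y/4$. A non-free $y$-live string is *$y$-needed* if it has no prefix in $X_y$. Define
$$\Phi(t)=\min_{X}\ \sum_u\ \max_{y:\ u\text{ is }y\text{-needed}}\ \min\Big\{1,\frac{t\,\pi(u)}{\mu_y}\Big\},$$
where an empty maximum is $0$. The function $\Phi$ is nondecreasing, and
$$\Phi(ct)\le c\,\Phi(t)\qquad(c\ge1).\tag{2}$$

### 4.2. Lazy Monte Carlo

The basic procedure has a failure parameter $\gamma\le1/100$. Put
$$\eta=\epsilon/20,\qquad a=\ln(2m/\gamma),\qquad \kappa=a/\eta^2.$$
It first makes the free queries. It then maintains $N$ independent walks, each advanced as far as the queries made so far allow. Thus each walk has either ended or is *waiting* at an unqueried prefix.

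Let $K_y$ be the total $y$-score of the walks that have ended. Let $R_y$ be the number of walks waiting at $y$-live prefixes. Initially every $y\in Y$ is active. For $N=1,2,4,\ldots$, until no password is active:

1. Add new walks to bring their number to $N$.
2. For each active $y$ in turn:
   - While $R_y>\frac\epsilon2\max\{K_y,\kappa\}$, choose one of these $R_y$ walks uniformly. Query the prefix where it waits, and advance all walks waiting there.
   - If now $K_y\ge\kappa$, deactivate $y$ and output
$$L_y=\frac{H_y}{N}\cdot\frac{\eta K_y-a}{e^\eta-1},\qquad U_y=\frac{H_y}{N}\cdot\frac{\eta(K_y+R_y)+a}{1-e^{-\eta}}.$$

*Lazy Monte Carlo* interleaves independent copies $i=1,2,\ldots$ of this procedure, with $\gamma=2^{-i}\delta$. At time $j$ it selects the copy $i$ for which $2^{i-1}$ is the largest power of two dividing $j$. That copy runs until it makes one more non-free query or stops. The first copy to stop supplies the output.

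Although $N$ may be enormous, only the number of walks at each prefix is stored. Each doubling takes $O(\sigma)$ binomial draws per queried prefix.

**Theorem 1.** *Lazy Monte Carlo is an $(\epsilon,\delta)$-algorithm. Its expected cost is $O\big(1+\Phi(\epsilon^{-2}\ln(m/\delta))\big)$, with an absolute implied constant.*

The algorithm does not know the best cut. However, whenever it makes a query, a constant fraction of the eligible walks avoid that cut. A uniform choice therefore wastes only a constant factor. The proof is in Appendix A.2.

### 4.3. A Lower Bound for Every Model

**Theorem 2.** *On every $(M,D)$, every $(\epsilon/10,\delta)$-algorithm has expected cost at least $\Phi(\epsilon^{-1}\ln(1/\delta))/40$.*

The idea is to collect the topmost prefixes that the algorithm inspects too rarely. If their mass were large, we could change the model beneath some of them without being noticed. They therefore form a cut, and the algorithm pays for every prefix that this cut leaves needed. The proof is in Appendix A.3.

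## 5. Theoretical Bounds on Fraction of Cracked Passwords

### 5.1. The Main Theorem

Set $L_y=U_y=\infty$ when $p(y)=0$. Let $\hat\lambda^{lb}_B$ be the fraction of $D$ with $U_y\le B$, and let $\hat\lambda^{ub}_B$ be the fraction with $L_y\le B$.

**Theorem 3.** *For every model $M$ and dataset $D$, with probability at least $1-\delta$, Lazy Monte Carlo satisfies*
$$\lambda_{M,B/(1+\epsilon),D}\le\hat\lambda^{lb}_B\le\lambda_{M,B,D}\le\hat\lambda^{ub}_B\le\lambda_{M,(1+\epsilon)B,D}\quad\text{for all }B\ge0.$$
*For an absolute constant $C$, its expected cost is at most*
$$C\big(1+\rho\cdot\mathrm{OPT}_{\epsilon/10,\delta}(M,D)\big),\qquad\rho=\frac{\ln(m/\delta)}{\epsilon\ln(1/\delta)}.$$

*Proof.* By (1), $G(y)/(1+\epsilon)\le L_y\le G(y)\le U_y\le(1+\epsilon)G(y)$. This gives the first claim. The second follows from Theorems 1 and 2 and from (2) with $c=\rho$. □

OPT is also the right benchmark for algorithms that output only curves. Suppose that two curves enclose $\lambda_{M,B,D}$ and satisfy $\hat\lambda^{ub}_B\le\hat\lambda^{lb}_{(1+\epsilon)B}$ for all $B$. The free queries determine the fraction $f_y$ of passwords $x\in D$ with $x\preceq y$. Then $L_y=\inf\{B:\hat\lambda^{ub}_B\ge f_y\}$ and $U_y=\inf\{B:\hat\lambda^{lb}_B\ge f_y\}$ satisfy (1).

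**Corollary 4.** *Fix $M$ and $\xi>0$, and let $D$ consist of independent samples from $\mathcal P$. With probability at least $1-\delta-2e^{-2|D|\xi^2}$, simultaneously for all $B$,*
$$\lambda_{M,B/(1+\epsilon)}-2\xi\le\hat\lambda^{lb}_B-\xi\le\lambda_{M,B}\le\hat\lambda^{ub}_B+\xi\le\lambda_{M,(1+\epsilon)B}+2\xi.$$

*Proof.* The empirical distribution function of $n$ independent, identically distributed variables is uniformly within $\xi$ of the true one, except with probability $2e^{-2n\xi^2}$ [17]. Apply this to the guessing numbers in $D$, and use Theorem 3. □

### 5.2. The Ratio Cannot Be Improved

**Theorem 5.** *For all $\epsilon\le1/24$, $\delta\le1/100$ and $m\ge1$, there are an alphabet, a dataset $D$ of $m$ distinct passwords and a finite family of models such that:*

1. *Every member has $\mathrm{OPT}_{\epsilon/10,\delta}(M,D)=O(m\epsilon^{-1}\ln(1/\delta))$.*
2. *Every $(\epsilon,\delta)$-algorithm has expected cost $\Omega(m\epsilon^{-2}\ln(m/\delta))$ on some member.*

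Thus, among ratios independent of the alphabet, $\rho$ has the optimal order in all three parameters. The proof is in Appendix B.1.

### 5.3. Concrete Bounds

**Corollary 6.** *Put $t=\epsilon^{-2}\ln(m/\delta)$, $q=\min_{y\in Y}p(y)$ and $\mu=\min_{y\in Y}\mu_y$. The expected cost of Lazy Monte Carlo satisfies the following.*

1. *It is always at most the expected number of queries needed to generate $O(t/\mu)$ samples.*
2. *If $M(\bot\mid u)\ge\tau>0$ for all $u$, it is $O\big(\sqrt{\sigma t/(\tau^3q)}\big)$.*
3. *If $M$ is a fixed $\alpha$-power law and $D=\{y\}$ with $G(y)=B$, it is $O(t^{1/\alpha}B^{1-1/\alpha})$. Moreover, $\mathrm{OPT}_{\epsilon/10,\delta}(M,D)=\Omega(B^{1-1/\alpha})$ as $B\to\infty$.*

The proof is in Appendix B.2. For a power law and fixed $\epsilon$ and $\delta$, the methods compare as follows.

| Method | Cost | At $\alpha=3/2$ |
|---|---|---|
| Enumeration | $\Omega(B)$ | $B$ |
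| Confident Monte Carlo [1] | $\Omega(B^{2(\alpha-1)})$ | $B$ |
| Any method using independent samples | $\Omega(B^{\alpha-1})$ | $B^{1/2}$ |
| Lazy Monte Carlo | $O(B^{1-1/\alpha})$ | $B^{1/3}$ |

### 5.4. Password Composition Policies

A defender may know more about the model, such as a length limit $n$ or bounds on its logits. Describe this knowledge by a nonempty set $\mathcal K_u$ of possible distributions at each $u$, allowing only $\bot$ when $|u|\ge n$. A model is *admissible* if $M(\cdot\mid u)\in\mathcal K_u$ for all $u$.

For a policy $\mathbb C\subseteq\Sigma^*$ and a password $y\in\mathbb C$ with $p(y)>0$, put $G^{\mathbb C}(y)=|\{x\in\mathbb C:x\preceq y\}|$.

In this subsection, algorithms need only be correct on admissible models. They must be *incremental*: a string is queried only after its proper prefixes, as in a left-to-right evaluation of a network. Let $\mathrm{OPT}^{\mathcal K,\mathbb C}$ be the resulting optimum for bounding $G^{\mathbb C}(y)$.

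**Theorem 7.** *For every $\mathcal K$ and $\mathbb C$, there is an incremental $(\epsilon,\delta)$-algorithm for $G^{\mathbb C}(y)$ whose expected cost on every admissible $M$ is*
$$O\big(1+\epsilon^{-1}\,\mathrm{OPT}^{\mathcal K,\mathbb C}_{\epsilon/10,\delta}(M,\{y\})\big),$$
*with an absolute implied constant.*

This theorem counts queries only, since arbitrary constraints may be hard to compute with. The proof is in Appendix C.

## 6. Conclusion

Next-symbol queries give multiplicative confidence bounds on the entire guessing curve. On every instance, their cost is within an optimal factor $\Theta(\rho)$ of the best algorithm of accuracy $\epsilon/10$. Our constants are large and we report no experiments, so the practical gain on trained models remains to be measured. We also leave open whether Theorem 7 extends to whole datasets with ratio $O(\rho)$.

## Appendix A. Complete Proofs of Bounds on Guessing Number

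### A.1. Proof of Lemma 1

**(W1).** If $x\preceq y$, then $p(x)\ge p(y)$, so $s_y\le1$. Each such $x$ contributes $p(y)$ to $\mathbb E[s_y]$.

**(W2).** Since generation ends almost surely, only finitely many $u$ have $w(u)\ge p(y)$. Let $u$ be a prefix of some $x\preceq y$. Then $w(u)\ge p(x)\ge p(y)$. If equality holds throughout, then $u\le_{\rm lex}x\le_{\rm lex}y$. Hence $u$ is $y$-live. The remaining assertions follow from the definitions.

**(W3).** An algorithm may query below $u$ without querying $u$, so we hide our modifications along random paths. For each non-free $u$, draw an independent uniform infinite word $z_u$ over two fixed letters. The *ray* of $u$ consists of the strings $uz_u[1..j]$ for $j\ge0$, all of which are non-free.

Run the algorithm on $M$, independently of these words. Let $\mathcal Q$ be the set of non-free $u$ whose ray contains a query. A query lies on the ray of its ancestor at distance $j$ with probability at most $2^{-j}$. Thus $\mathbb E|\mathcal Q|\le2T$.

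Fix $y$, $A$, the words $z_u$ and an integer $h$, and put $q=p(y)$. Define models $M^+$ and $M^-$ as follows. On reaching $u\in A$, both emit $z_u[1..h]$ deterministically. They then choose uniformly among $c^\pm(u)$ distinct completions, where
$$c^-(u)>w(u)/q,\qquad c^+(u)=\max\{1,\lceil w(u)/q\rceil-1\}\ge\frac{w(u)}{2q}.$$
The models differ from $M$ only on the set $V_h$ formed by these paths and the subtrees at their ends. Passwords with no prefix in $A$, including those in $D$, keep their probabilities.

In $M^-$, every completion has probability below $q$. In $M^+$, every completion has probability above $q$, unless $w(u)=q$. In that case there is one completion, of probability $q$. It precedes $y$, because $u\le_{\rm lex}y$ and $u$ is not a prefix of $y$.

The two guessing numbers of $y$ therefore satisfy $G^-\le G(y)$ and
$$G^+-G^-\ge\frac{\pi(A)}{2q}>\frac\epsilon{10}G(y)\ge\frac\epsilon{10}G^-.$$
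No interval of ratio at most $1+\epsilon/10$ contains both.

If the run on $M$ avoids $V_h$, the same coins give the same output on $M^+$ and $M^-$. That output fails on at least one of them. So the run avoids $V_h$ with probability at most $2\delta$.

If $\mathcal Q\cap A=\emptyset$ and all queries have length below $h$, the run avoids $V_h$. Average over the words $z_u$ and let $h\to\infty$. Since the run is almost surely finite, (W3) follows. □

### A.2. Proof of Theorem 1

Let $S_N$ be a sum of $N$ independent copies of a variable $s\in[0,1]$ with mean $\nu$. For real $\theta$, convexity gives $\mathbb Ee^{\theta s}\le\exp((e^\theta-1)\nu)$. Ville's inequality [16] states that a nonnegative supermartingale starting at $1$ reaches $e^a$ with probability at most $e^{-a}$. Hence
$$\Pr\big[\exists N:\ \theta S_N-(e^\theta-1)N\nu\ge a\big]\le e^{-a}.\tag{3}$$

We first analyze the basic procedure. Imagine an infinite sequence of complete walks, drawn in advance and revealed on demand. Let $S_y(N)$ be the total $y$-score of the first $N$ walks. By (W2), at all times
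$$K_y\le S_y(N)\le K_y+R_y.$$

**Step 1: Correctness.** Apply (3) with $\theta=\pm\eta$. With probability at least $1-\gamma$, for all $y$ and $N$,
$$\frac{\eta S_y(N)-a}{e^\eta-1}<N\mu_y<\frac{\eta S_y(N)+a}{1-e^{-\eta}}.\tag{4}$$
On this event $L_y\le G(y)\le U_y$. At output time, $a\le\eta^2K_y$ and $R_y\le10\eta K_y$. Therefore
$$\frac{U_y}{L_y}\le e^\eta\,\frac{1+11\eta}{1-\eta}\le\frac{1+11\eta}{1-2\eta}\le1+20\eta=1+\epsilon.$$

**Step 2: Termination.** Each while loop ends because the live sets are finite. If $y$ stays active after its loop, then $K_y<\kappa$ and $R_y\le\kappa/2$, so $S_y(N)<3\kappa/2$. Since $S_y(N)\to\infty$ almost surely, the procedure stops almost surely.

Using $\eta/(1-e^{-\eta})\le1+\eta$, we obtain from (4) that
$$N\mu_y<(1+\eta)\big(S_y(N)+\eta\kappa\big).\tag{5}$$
If $y$ stays active, the right side is below $2\kappa$. Let $N_y$ be the least power of two with $N_y\mu_y\ge2\kappa$. Then $N_y<4\kappa/\mu_y$, and on the event (4), $y$ is processed only while $N\le N_y$.

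**Step 3: Few eligible walks meet the cut.** Fix a cut $X$ attaining $\Phi(\kappa)$. Let $Z_y(N)$ be the number of the first $N$ complete walks that visit $X_y$. Apply (3) with $\theta=1/10$. With probability at least $1-\gamma/2$, for all $y$ and $N$,
$$Z_y(N)<1.052\cdot\frac{\epsilon N\mu_y}4+10a.\tag{6}$$
Call the sequence of walks *good* if (4) and (6) hold. Since $10a\le\epsilon\kappa/40$ and $(1+\eta)^2\le1.1025$, inequalities (5) and (6) then give
$$Z_y(N)<0.315\,\epsilon\max\{S_y(N),\kappa\}.$$
Whenever a query is made for $y$, both $K_y$ and $\kappa$ are below $2R_y/\epsilon$. Hence $\max\{S_y(N),\kappa\}<3R_y/\epsilon$, and
$$Z_y(N)<0.95\,R_y.\tag{7}$$

**Step 4: Counting queries.** Let $\mathcal R$ be the set of $u$ that, for some $y$, are $y$-needed and visited by one of the first $N_y$ walks. Each $u$ belongs to $\mathcal R$ with probability at most $\min\{1,\pi(u)\max N_y\}$, where the maximum is over those $y$ for which $u$ is needed. Thus $\mathbb E|\mathcal R|\le4\Phi(\kappa)$.

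Condition on a good sequence, so that only the uniform choices remain random. By (7), given the past, each choice selects a walk avoiding $X_y$ with probability at least $1/20$. Such a walk waits at a $y$-needed prefix, so the query is a new element of $\mathcal R$. The conditional expected cost is therefore at most $20|\mathcal R|$.

By Markov's inequality, the cost exceeds $1600\,\Phi(\kappa)$ with probability at most $1/20+3\gamma/2<1/10$.

**Step 5: Interleaving.** Event (4) holds for all copies with probability at least $1-\delta$. This proves that Lazy Monte Carlo is correct.

Put $t=\epsilon^{-2}\ln(m/\delta)$. Copy $i$ has $\kappa\le800\,it$. By (2) and Step 4, there is an absolute $C_0$ such that copy $i$, run to completion, costs at most $C_0\,i\,\Phi(t)$ with probability at least $9/10$. These events are independent.

Copy $i$ receives its $j$th turn before time $2^ij$. Summing over the first copy for which the cost bound holds, the expected total cost is at most
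$$\sum_{i\ge1}10^{1-i}\,2^i\big(C_0\,i\,\Phi(t)+1\big)=O(1+\Phi(t)).\qquad□$$

### A.3. Proof of Theorem 2

Let $T$ be the expected cost, take $\mathcal Q$ from (W3), and put $v(u)=\Pr[u\in\mathcal Q]$. Fix $y$ and let $\theta=\epsilon\mu_y/\ln(1/\delta)$. Call a non-free $y$-live prefix *neglected* if
$$v(u)<\tfrac1{20}\min\{1,\pi(u)/\theta\}.$$
Let $X_y$ be the antichain of neglected strings that have no neglected proper prefix. We claim that $\pi(X_y)\le\epsilon\mu_y/4$.

Suppose not. Partition $X_y$ into groups. Each element with $\pi(u)\ge\theta$ forms its own group. Pack the others into groups of mass in $[\theta,2\theta)$, with at most one leftover group of smaller mass. By the definition of neglect and a union bound, $\mathcal Q$ meets each group with probability below $1/10$.

Take groups one at a time, with the leftover last, until their total mass $W$ exceeds $\epsilon\mu_y/4$. If $r$ groups are taken, then $(r-1)\theta\le\epsilon\mu_y/4$. Thus
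$$r\le1+\tfrac14\ln(1/\delta).$$

The taken groups that meet $\mathcal Q$ have expected total mass below $W/10$. By Markov's inequality, with probability above $1/2$ their mass is below $W/5$. The taken groups that miss $\mathcal Q$ then have mass above $4W/5>\epsilon\mu_y/5$.

There are at most $2^r$ subfamilies with mass above $\epsilon\mu_y/5$. By (W3), each is missed entirely with probability at most $2\delta$. Therefore
$$\tfrac12<2^{r+1}\delta\le4\delta^{3/4}<\tfrac12,$$
a contradiction.

So $X=(X_y)$ is a cut. A $y$-needed string is not neglected for $y$, since otherwise it would have a prefix in $X_y$. Taking the maximum over $y$ and summing over $u$ gives
$$2T\ge\sum_uv(u)\ge\tfrac1{20}\,\Phi\big(\epsilon^{-1}\ln(1/\delta)\big).\qquad□$$

## Appendix B. Complete Proofs of Bounds on Guessing Curve

### B.1. Proof of Theorem 5

**The Family.** Let $n$ be large and put $n_i=2^in$. The alphabet consists of letters $y_1,\ldots,y_m$ and of $m$ blocks, where block $i$ has $2n_i$ letters. Let $D=\{y_1,\ldots,y_m\}$.

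The first symbol is never $\bot$. Each letter of block $i$ has probability $w_i$, and $y_i$ has probability $q_i$, where
$$w_1>q_1>w_2>\cdots>w_m>q_m>w_1/2.$$
Each $y_i$, and each string of length at least two, is followed by $\bot$.

A block letter is *short* if it is followed by $\bot$. It is *long* if it is followed by a uniform choice between two fixed letters. In block $i$, a fixed set of $n_i$ letters is short. Each of the other $n_i$ letters is *variable* and may be short or long. These choices define the family.

If block $i$ has $Z_i$ short letters, then
$$G(y_i)=i+Z_1+\cdots+Z_i,\qquad n_1+\cdots+n_i\le G(y_i)\le5n_i.$$

**Part 1.** Fix a member $M^*$ with guessing numbers $G^*$. Consider the following algorithm. It checks that the dataset is $D$ and that the free answers agree with $M^*$. It then queries $\lceil60\ln(1/\delta)/\epsilon\rceil$ independent uniform letters in each block. If everything agrees with $M^*$, it outputs the endpoints $(1\pm\epsilon/30)G^*(y_i)$, whose ratio is at most $1+\epsilon/10$. Otherwise it computes exact answers by enumerating the live prefixes.

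Its cost on $M^*$ is as claimed. For correctness, take any model whose free answers agree with $M^*$. If more than an $\epsilon/60$ fraction of some block disagrees with $M^*$, the check passes with probability at most $\delta$.

Suppose instead that no block has this many disagreements. A letter whose answer agrees contributes to each $G(y_i)$ exactly as in $M^*$. Any letter contributes at most one password, because $w_1<2q_m$. Letters in blocks beyond $i$ contribute none to $G(y_i)$. Hence
$$|G(y_i)-G^*(y_i)|\le\frac\epsilon{60}\sum_{j\le i}2n_j\le\frac\epsilon{30}G^*(y_i),$$
and the output is correct.

**Part 2.** Put $\beta=6\epsilon\le1/4$. Draw independent uniform signs $b_1,\ldots,b_m$. Make each variable letter in block $i$ short independently with probability $1/2+b_i\beta$. For large $n$, with probability at least $1-\delta$, every $Z_i$ differs from $(3/2+b_i\beta)n_i$ by less than $\epsilon n_i$.

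Put $L_{y_0}=0$. When (1) holds, $L_{y_i}-L_{y_{i-1}}-1$ is within $5\epsilon n_i$ of $Z_i$. Comparing it with $3n_i/2$ thus recovers all the signs with probability at least $1-2\delta$.

Only first queries at variable letters carry information. Put $\zeta=\ln\frac{1+2\beta}{1-2\beta}=O(\epsilon)$. Let $\Lambda_i$ be $\zeta$ times the number of short minus long variable letters seen in block $i$.

Given the final transcript, including the algorithm's coins, the signs are independent and $b_i$ has log-odds $\Lambda_i$. The conditional probability of recovering all signs is therefore at most
$$\prod_i\frac1{1+e^{-|\Lambda_i|}}\le\frac1{1+V},\qquad V=\sum_ie^{-|\Lambda_i|}.$$
It follows that $\mathbb E[V/(1+V)]\le2\delta$. With probability at least $1/2$, we thus have $V\le4\delta/(1-4\delta)\le5\delta$. On that event, the arithmetic–geometric mean inequality gives $\sum_i|\Lambda_i|\ge m\ln(m/(5\delta))$.

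Given the transcript, $b_i\Lambda_i$ has mean $\Lambda_i\tanh(\Lambda_i/2)\ge\max\{0,|\Lambda_i|-1\}$. Consequently
$$\mathbb E\sum_ib_i\Lambda_i\ge\frac m2\Big(\ln\frac m{5\delta}-1\Big)\ge\frac m5\ln\frac m\delta.$$

On the other hand, given the signs and the past, each informative query raises $\sum_ib_i\Lambda_i$ by $2\beta\zeta=O(\epsilon^2)$ in expectation. The number of such queries is bounded, so the left side equals $2\beta\zeta$ times their expected number. The expected cost, averaged over the family, is therefore $\Omega(m\epsilon^{-2}\ln(m/\delta))$. Some member has at least this cost. □

### B.2. Proof of Corollary 6

For the upper bounds, use Theorem 1 with the empty cut.

**Part 1.** We have $\Phi(t)\le(t/\mu)\sum_uw(u)$. The sum $\sum_uw(u)$ is the expected number of queries needed to generate one sample.

**Part 2.** The weights of all extensions of $u$ sum to at most $w(u)/\tau$. Fix $y$, and call $u$ heavy if $w(u)>p(y)/\tau$. A heavy string has $p(u)>p(y)$, so there are at most $G(y)-1$ of them.

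Hence there are at most $\sigma G(y)$ minimal non-heavy strings. The extensions of each have total weight at most $p(y)/\tau^2$, so at most $\tau^{-2}$ of them are $y$-live. In total, at most $2\sigma G(y)/\tau^2$ strings are $y$-live.

The live sets are nested. For any $B>0$, the passwords with $G(y)\le B$ therefore contribute at most $2\sigma B/\tau^2$ to $\Phi(t)$. All other passwords have $\mu_y\ge qB$, and together they contribute at most $t/(\tau qB)$. Taking $B=\sqrt{\tau t/(\sigma q)}$ proves the bound.

**Part 3.** Here $\mu=\Theta(B^{1-\alpha})$. With $s_0=\mu/t$,
$$\Phi(t)\le\sum_u\min\Big\{1,\frac{w(u)}{s_0}\Big\}=\frac1{s_0}\int_0^{s_0}|\{u:w(u)\ge s\}|\,ds=O(s_0^{-1/\alpha}),$$
which is $O(t^{1/\alpha}B^{1-1/\alpha})$.

Conversely, every $u$ with $w(u)\ge2\mu$ is $y$-live and has no prefix in any cut. For large $B$ there are $\Theta(B^{1-1/\alpha})$ such strings, and only $O(\log B)$ of them are free. Each of the others contributes $1$ to $\Phi(\epsilon^{-1}\ln(1/\delta))$. Apply Theorem 2. □

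## Appendix C. Bounds Under Password Composition Policies

**Proof of Theorem 7.** We construct a walk that satisfies (W1)–(W3) for $G^{\mathbb C}(y)$ and incremental algorithms.

For non-free $u$, let $g(u)$ count the extensions $x\in\mathbb C$ of $u$ with $x\preceq y$. Let $\mathrm{lo}(u)$ and $\mathrm{hi}(u)$ be its least and greatest values over admissible models that agree with $M$ outside the subtree of $u$. These extremes are attained, since the values are integers between $0$ and $1/p(y)$. They depend on $M$ only through $w(u)$ and $p(y)$.

Put $r(u)=\mathrm{hi}(u)-\mathrm{lo}(u)$. Declare a prefix live if it is free or has $r(u)>0$. Note that $r(u)=0$ when $|u|\ge n$.

Let $\chi(u)=\mathbf 1[u\in\mathbb C,\ u\preceq y]$. Constraints in different subtrees are independent, so both of the following numbers are nonnegative:
$$d_1(u)=\chi(u)+\sum_{c\in\Sigma}\mathrm{lo}(uc)-\mathrm{lo}(u),\qquad d_0(u)=\mathrm{hi}(u)-\chi(u)-\sum_{c\in\Sigma}\mathrm{hi}(uc).$$
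They satisfy $r(u)=d_1(u)+d_0(u)+\sum_cr(uc)$.

Let $F$ be the set of minimal non-free strings. Put $g_0=\sum_{u\text{ free}}\chi(u)\ge1$ and $H_y=g_0+\sum_{u\in F}\mathrm{hi}(u)$. The walk is defined as follows.

- It moves directly to $u\in F$ with probability $r(u)/H_y$. With the remaining probability it ends with score $1$.
- From a non-free live $u$, it moves to $uc$ with probability $r(uc)/r(u)$. It ends with score $j\in\{0,1\}$ with probability $d_j(u)/r(u)$.

Then $\pi(u)=r(u)/H_y$ for non-free $u$, and (W2) holds.

We have
$$g(u)-\mathrm{lo}(u)=d_1(u)+\sum_c\big(g(uc)-\mathrm{lo}(uc)\big),$$
and the left side vanishes when $r(u)=0$. By induction from depth $n$, the walk visits $u$ and scores $1$ with probability $(g(u)-\mathrm{lo}(u))/H_y$. It ends at the start with probability $(g_0+\sum_{u\in F}\mathrm{lo}(u))/H_y$. Its mean score is therefore
$$\frac{g_0+\sum_{u\in F}g(u)}{H_y}=\frac{G^{\mathbb C}(y)}{H_y},$$
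which is (W1).

For (W3), let $\mathcal Q$ be the competitor's set of non-free queries. Given $A$, choose admissible models $M^+$ and $M^-$ that attain $\mathrm{hi}$ and $\mathrm{lo}$, respectively, at every $u\in A$ and agree with $M$ outside those subtrees. Their guessing numbers satisfy $G^-\le G^{\mathbb C}(y)$ and
$$G^+-G^-=H_y\,\pi(A)>\epsilon\,G^{\mathbb C}(y)/5.$$
An incremental run that avoids $A$ sees none of the changes, and its output fails on $M^+$ or on $M^-$. Such a run has probability at most $2\delta$.

The proofs of Theorems 1 and 2 now apply unchanged to this walk, and the resulting algorithm is incremental. Taking $m=1$ and using (2) with $c=1/\epsilon$ completes the proof. □
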